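\documentclass[11pt]{article}
\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\tilde{\mathbb{S}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{A Short Proof That Most Neural Networks Are Almost Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

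\begin{document}
\maketitle

\begin{abstract}
Daniely, Srebro and Vardi showed that a sufficiently wide random network of constant depth is close to a polynomial of constant degree, under any input distribution on the sphere. This gives a PTAS for learning such networks. We give a short and elementary proof of their theorem, with better bounds on both the error and the coefficients. It uses the law of large numbers, one triangle inequality per layer, and Parseval's identity. A separate short argument gives a PTAS that needs no lower bound on the width and runs in time $(\bar d)^{O(\epsilon^{-2})}$, where $\bar d$ is the size of the network.
\end{abstract}

\section{Introduction}

Under standard hardness assumptions, even very shallow neural networks cannot be learned efficiently in the worst case. \citet{daniely2023most} showed that typical networks behave differently. A random network of constant depth is close to a low-degree polynomial, and can therefore be learned to any constant accuracy in polynomial time.

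In this paper we give a simpler proof of their approximation theorem. We keep their approximating polynomial, the \emph{shadow network}, in which the activation $\sigma$ is replaced by a polynomial $\sigma_n$. We show that most of its analysis can be avoided.

Let $\bu$ and $\bv$ be the vectors that enter the activation at some layer of the network and of its shadow. The original proof passes from $\sigma(\bu)$ to $\sigma_n(\bv)$ through $\sigma_n(\bu)$. It thus needs a continuity estimate for $\sigma_n$ that does not deteriorate with $n$. The estimate comes from the dual activation, and applies only when the previous layer lies exactly on the sphere. Reducing to that case takes a lemma on projecting pairs of points, a second continuity estimate based on the growth of Hermite polynomials, and truncated versions of both networks. We pass through $\sigma(\bv)$ instead:
\begin{equation}\label{eq:split}
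\sigma(\bu)-\sigma_n(\bv)=\bigl(\sigma(\bu)-\sigma(\bv)\bigr)+(\sigma-\sigma_n)(\bv).
\end{equation}
The first term is controlled because $\sigma$ is Lipschitz. The second is small because the coordinates of $\bv$ are nearly standard Gaussians. We never compare the values of $\sigma_n$ at $\bu$ and at $\bv$, and none of the tools above is needed. We also avoid tracking coefficients through the layers, since Parseval's identity bounds all of them at once.

\subsection{Results}

We work in the setting of \cite{daniely2023most}. Throughout, $X$ is a standard Gaussian, and $\sigma:\reals\to\reals$ is an $L$-Lipschitz function with $\E\sigma^2(X)=1$. Let
\[
\epsilon_\sigma(n)=\min_{\deg(q)\le n}\E(\sigma(X)-q(X))^2 .
\]
A network of depth $i$ has layers of sizes $d=d_0,d_1,\ldots,d_i$, with sum $\bar d$. Its weights $\vec W=(W^1,\ldots,W^i)$ are independent \emph{Xavier matrices}, meaning that $W^j\in\reals^{d_j\times d_{j-1}}$ has independent $\Ncal(0,1/d_{j-1})$ entries. Its layers are
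\[
\Psi^0_{\vec W}(\bx)=\bx,\qquad \Phi^j_{\vec W}(\bx)=W^j\Psi^{j-1}_{\vec W}(\bx),\qquad \Psi^j_{\vec W}(\bx)=\sigma\bigl(\Phi^j_{\vec W}(\bx)\bigr),
\]
where $\sigma$ acts on each coordinate. Norms of vectors are \emph{normalized}: if $\bv$ has $k$ real or complex coordinates then $\|\bv\|^2=\frac1k\sum_l|v_l|^2$. Inputs come from $\sphere^{d-1}=\{\bx\in\reals^d:\|\bx\|=1\}$.

\begin{theorem}\label{thm:main}
Let $i\ge2$ and $n\ge1$, and suppose that $0<\epsilon_\sigma(n)\le\frac12$. There is $D=D(n,i,\sigma)$ with the following property. Whenever $d_1,\ldots,d_{i-1}\ge D$, one can assign to every $\vec W$ a polynomial $p_{\vec W}$ of degree at most $n^{i-1}$, so that every distribution $\Dcal$ on $\sphere^{d-1}$ satisfies
\begin{align*}
\E_{\vec W}\E_{\bx\sim\Dcal}\left\|\Phi^i_{\vec W}(\bx)-p_{\vec W}(\bx)\right\|
&\le 3\min\left\{1,\,(L+1)^{i-2}\sqrt{\epsilon_\sigma(n)}\right\}\\
&\le 3\sqrt{L+1}\cdot\epsilon_\sigma(n)^{1/2^{i-1}}
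\;\le\;\frac{3(L+1)^{3/2}}{n^{1/2^{i-1}}}~.
\end{align*}
Moreover, every coefficient of $p_{\vec W}$ has absolute value at most $\bar d$.
\end{theorem}

This implies the main theorem of \cite{daniely2023most}, which has $14(L+1)^2$ and $14(L+1)^3$ in the last two bounds, and $(2\bar d)^{4n^{i-1}}$ for the coefficients.\footnote{The statement in \cite{daniely2023most} does not explicitly exclude $i=1$ or $\epsilon_\sigma(n)=0$. In both cases the network is affine (a Lipschitz polynomial is affine), so $p_{\vec W}=\Phi^i_{\vec W}$ has error $0$. The coefficient bound has to be dropped in these cases. Indeed, $\Phi^i_{\vec W}(\bx)$ is an unbounded random vector, so bounded coefficients force a positive error, whereas the asserted error is $0$ or, for $i=1$, tends to $0$ with $n$.} The learning results derived there follow unchanged, including the PTAS by SGD on a ReLU network, which relies on \cite{daniely2017sgd}. The whole proof is in Section~\ref{sec:proof}.

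As a supplement, we show that no assumption on the width is needed for a bound in terms of $L$ alone.

\begin{theorem}\label{thm:width}
Let $i\ge2$ and $m\ge0$, and let the widths be arbitrary. One can assign to every $\vec W$ a polynomial $q_{\vec W}(\bx)=\sum_\beta\bc_\beta\bx^\beta$ of degree at most $m$, so that for every $\bx\in\sphere^{d-1}$,
\[
\E_{\vec W}\left\|\Phi^i_{\vec W}(\bx)-q_{\vec W}(\bx)\right\|^2\le\frac{L^{2(i-1)}}{m+1}~.
\]
Moreover, $\E_{\vec W}\sum_\beta\|\bc_\beta\|^2\le C(4\bar d)^m$ for a constant $C=C(i,\sigma)$.
\end{theorem}

\begin{corollary}\label{cor:learn}
Fix $i\ge 2$ and $\sigma$. There is an algorithm that, for any widths, any $\epsilon\in(0,1)$ and any distribution $\Dcal$ on $\sphere^{d-1}$, uses $(\bar d)^{O(\epsilon^{-2})}$ time and labeled examples, and returns $h$ with $\E_{\vec W}\E_h\E_{\bx\sim\Dcal}\|\Phi^i_{\vec W}(\bx)-h(\bx)\|\le\epsilon$.
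\end{corollary}

Relaxing the width requirement and reaching this running time beyond depth two were both left open in \cite{daniely2023most}.

\subsection{Related work}

\paragraph{Approximating networks by polynomials.}
The only earlier proof of the approximation theorem that we know of is that of \citet{daniely2023most}. From it we take the shadow network, its normalization, and the device of setting the polynomial to zero on a rare event. The decomposition in \eqref{eq:split} is familiar for networks with bounded weights; see \citet[Theorem~4.3]{goel2017reliably} and \citet[Section~2.2]{ren2026separation}. These works approximate the activation uniformly on an interval, and their degrees depend on the norms of the weights. Our observation is that for random weights the same decomposition needs only mean-square approximation under the Gaussian measure.

\paragraph{Wide random networks.}
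The concentration of the layer norms is a standard part of the theory of wide networks \cite{daniely2016toward,hanin2021random}. Our Lemmas~\ref{lem:moments} and~\ref{lem:gaussian} are statements of this kind, and we claim no novelty for them. Their proofs follow the two claims that close the analysis of the shadow network in \cite{daniely2023most}; see also \citet[Lemma~2.4]{hanin2021random}. The spectrum of the infinite-width limit was studied by \citet{liang2020mehler} and \citet{dilillo2024spectral}.

\paragraph{Learning via Hermite expansions.}
Truncating the Hermite expansion is a standard way to learn under Gaussian inputs \cite{klivans2008learning}, and the tail bound that we use is the textbook computation behind the Gaussian Poincar\'e inequality. \citet{chandrasekaran2024smoothed} treat other input distributions by working with a Gaussian perturbation of the input. In Theorem~\ref{thm:width} the Gaussian variable is supplied by the first layer of the network.

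\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Notation}

For $f:\reals\to\reals$ we write $\|f\|^2=\E f^2(X)$, and for a random vector $\bu$ we write $\rms{\bu}^2=\E\|\bu\|^2$. The variable $X$ is independent of the weights. We denote by $\Phi^j_f$ and $\Psi^j_f$ the layers of the network with weights $\vec W$ and activation $f$.

Constants in $O(\cdot)$ never depend on the input or on $d_0,\ldots,d_i$. Limits and $o(1)$ terms refer to an arbitrary sequence of layer sizes and inputs $\bx\in\sphere^{d-1}$ along which $\min(d_1,\ldots,d_{i-1})\to\infty$. Since the sequence is arbitrary, they are uniform in the input and in the layer sizes.

\subsection{Some preliminaries}

If $W$ is a Xavier matrix and $\bv$ is a fixed real vector, the coordinates of $W\bv$ are independent copies of $\|\bv\|X$. Hence, for $g:\reals\to\reals$,
\begin{equation}\label{eq:xavier}
\E\|g(W\bv)\|^2=\E g^2(\|\bv\|X)\qquad\text{and}\qquad\E\|W\bv\|^2=\|\bv\|^2 .
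\end{equation}
The second identity extends to complex $\bv$ by taking real and imaginary parts.

For the last inequality of Theorem~\ref{thm:main} only, we need the usual bound on $\epsilon_\sigma(n)$. Expand $\sigma=\sum_ka_kh_k$ in the orthonormal basis of Hermite polynomials \cite{odonnell2014analysis}. As $th_{k-1}(t)-h_{k-1}'(t)=\sqrt k\,h_k(t)$, integration by parts gives $\E\sigma'(X)h_{k-1}(X)=\sqrt k\,a_k$. By Bessel's inequality,
\begin{equation}\label{eq:tail}
\epsilon_\sigma(n)=\sum_{k>n}a_k^2\le\frac{1}{n+1}\sum_kka_k^2\le\frac{\|\sigma'\|^2}{n+1}\le\frac{L^2}{n+1}~.
\end{equation}

\subsection{Two lemmas on a single network}

In both lemmas $f$ is a fixed continuous function with $|f(t)|=O(1+|t|^s)$ for some integer $s\ge1$.

\begin{lemma}\label{lem:moments}
If $\|\bx\|=1$ then $\E\|\Psi^j_f(\bx)\|^{2k}=O(1)$ for all fixed integers $0\le j\le i$ and $k\ge1$. When $f$ is a polynomial, this also holds for complex $\bx$.
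\end{lemma}
\begin{proof}
Let $\bw$ be a row of a Xavier matrix $W$, and fix $\bv$. The real and imaginary parts of $\bw^\top\bv$ are centered Gaussians of variance at most $\|\bv\|^2$. By the convexity of $t\mapsto t^k$,
\[
\E\|f(W\bv)\|^{2k}\le\E|f(\bw^\top\bv)|^{2k}=O\left(1+\|\bv\|^{2ks}\right).
\]
Take $\bv=\Psi_f^{j-1}(\bx)$ and use induction on $j$, for all $k$ simultaneously.
\end{proof}

\begin{lemma}\label{lem:gaussian}
Suppose that $\|f\|=1$, and let $g$ be a fixed continuous function of polynomial growth. For $\bx\in\sphere^{d-1}$ and $1\le j\le i$ we have $\rms{g(\Phi^j_f(\bx))}\to\|g\|$.
\end{lemma}
\begin{proof}
Let $r_j=\|\Psi^j_f(\bx)\|$ and $\mu(r)=\E f^2(rX)$. Given the first $j-1$ layers, $r_j^2$ is an average of $d_j$ independent copies of $f^2(r_{j-1}X)$. So for $1\le j\le i-1$, Lemma~\ref{lem:moments} gives
\[
\E\left(r_j^2-\mu(r_{j-1})\right)^2\le\frac{\E f^4(r_{j-1}X)}{d_j}\to0 .
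\]
Now $r_0=1$, the function $\mu$ is continuous, and $\mu(1)=1$. By induction, $r_j\to1$ in probability for all $j\le i-1$.

It follows that for $1\le j\le i$ we have $g^2(r_{j-1}X)\to g^2(X)$ in probability. These variables have bounded second moments by Lemma~\ref{lem:moments}, so their means converge as well. By \eqref{eq:xavier}, $\E\|g(\Phi^j_f(\bx))\|^2=\E g^2(r_{j-1}X)\to\|g\|^2$.
\end{proof}

\subsection{The shadow network}

Let $q$ be the orthogonal projection of $\sigma$ on the polynomials of degree at most $n$. Then $\E\sigma(X)q(X)=\|q\|^2=1-\epsilon_\sigma(n)$. Thus $\sigma_n=q/\|q\|$ satisfies $\|\sigma_n\|=1$ and
\begin{equation}\label{eq:sigma_n}
\|\sigma-\sigma_n\|^2=2-2\sqrt{1-\epsilon_\sigma(n)}\le2\epsilon_\sigma(n).
\end{equation}
The shadow network is $\Phi^i_{\sigma_n}$. It is a polynomial of degree at most $n^{i-1}$, which we write as $\sum_\beta\bc_\beta\bx^\beta$ with $\bc_\beta\in\reals^{d_i}$. We bound its error and then its coefficients.

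\begin{lemma}\label{lem:error}
Let $\delta=(L+1)^{i-2}\sqrt{\epsilon_\sigma(n)}$. For $\bx\in\sphere^{d-1}$ we have $\rms{\Phi^i_\sigma(\bx)-\Phi^i_{\sigma_n}(\bx)}\le2\min\{1,\delta\}+o(1)$.
\end{lemma}
\begin{proof}
Let $\bu_j=\Phi^j_\sigma(\bx)$, $\bv_j=\Phi^j_{\sigma_n}(\bx)$ and $e_j=\rms{\bu_j-\bv_j}$. Then $e_1=0$. For $1\le j<i$ the matrix $W^{j+1}$ is independent of $(\bu_j,\bv_j)$, so
\begin{align*}
e_{j+1}&=\rms{\sigma(\bu_j)-\sigma_n(\bv_j)}&&\text{by \eqref{eq:xavier}}\\
&\le\rms{\sigma(\bu_j)-\sigma(\bv_j)}+\rms{(\sigma-\sigma_n)(\bv_j)}\\
&\le Le_j+\|\sigma-\sigma_n\|+o(1)&&\text{by Lemma \ref{lem:gaussian} with $f=\sigma_n$, $g=\sigma-\sigma_n$.}
\end{align*}
By \eqref{eq:sigma_n}, $e_i\le(1+L+\cdots+L^{i-2})\sqrt{2\epsilon_\sigma(n)}+o(1)\le2\delta+o(1)$. Also, Lemma~\ref{lem:gaussian} with $g(t)=t$ gives $e_i\le\rms{\bu_i}+\rms{\bv_i}=2+o(1)$.
\end{proof}

\begin{lemma}\label{lem:coef}
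$\E\sum_\beta\|\bc_\beta\|^2=O(1)$.
\end{lemma}
\begin{proof}
Let $\bz\in\mathbb{C}^d$ have independent coordinates, each uniform on the unit circle. The monomials $\bz^\beta$ are orthonormal, and $\|\bz\|=1$. By Parseval's identity, \eqref{eq:xavier} and Lemma~\ref{lem:moments},
\[
\E_{\vec W}\sum_\beta\|\bc_\beta\|^2=\E_\bz\E_{\vec W}\left\|\Phi^i_{\sigma_n}(\bz)\right\|^2=\E_\bz\E_{\vec W}\left\|\Psi^{i-1}_{\sigma_n}(\bz)\right\|^2=O(1).\qedhere
\]
\end{proof}

\subsection{Concluding the proof}

Let $A$ be the event that $\sum_\beta\|\bc_\beta\|^2>\bar d$. Set $p_{\vec W}=0$ on $A$, and $p_{\vec W}=\Phi^i_{\sigma_n}$ otherwise. This polynomial depends only on $\vec W$. The squares of its scalar coefficients sum to at most $d_i\bar d\le\bar d^{\,2}$, so each has absolute value at most $\bar d$.

By Lemma~\ref{lem:coef} and Markov's inequality, $\Pr(A)=O(1/\bar d)=o(1)$. By Cauchy--Schwarz and Lemmas~\ref{lem:gaussian} and~\ref{lem:error},
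\begin{align*}
\E\left\|\Phi^i_\sigma(\bx)-p_{\vec W}(\bx)\right\|
&\le\rms{\Phi^i_\sigma(\bx)-\Phi^i_{\sigma_n}(\bx)}+\rms{\Phi^i_{\sigma_n}(\bx)}\sqrt{\Pr(A)}\\
&\le2\min\{1,\delta\}+o(1).
\end{align*}
Since $\delta>0$, there is $D(n,i,\sigma)$ such that the left side is at most $3\min\{1,\delta\}$ for all $\bx\in\sphere^{d-1}$ once $d_1,\ldots,d_{i-1}\ge D$. Averaging over $\bx\sim\Dcal$ gives the first inequality of the theorem.

For the other two, let $\theta=2^{2-i}$, so that $\theta\le1$ and $(i-2)\theta\le\frac12$. By \eqref{eq:tail} and $L^\theta\le L+1$,
\[
\min\{1,\delta\}\le\delta^\theta\le\sqrt{L+1}\cdot\epsilon_\sigma(n)^{1/2^{i-1}}\le\frac{(L+1)^{3/2}}{n^{1/2^{i-1}}}~.
\]
This proves Theorem~\ref{thm:main}.\qed

\section{Proofs of Theorem \ref{thm:width} and Corollary \ref{cor:learn}}

For networks of arbitrary width, we apply the computation in \eqref{eq:tail} to the whole network rather than to a single activation.

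\begin{proof}[Proof of Theorem \ref{thm:width}]
Write $\Phi^i_{\vec W}(\bx)=F(W^1\bx)$, where the Lipschitz map $F:\reals^{d_1}\to\reals^{d_i}$ depends only on $W^2,\ldots,W^i$. Expand $F=\sum_\alpha\ba_\alpha h_\alpha$ in the basis $h_\alpha(\by)=\prod_lh_{\alpha_l}(y_l)$, and set
\[
q_{\vec W}(\bx)=\sum_{|\alpha|\le m}\ba_\alpha h_\alpha(W^1\bx).
\]
For every $\bx\in\sphere^{d-1}$, the vector $Y=W^1\bx$ has independent standard Gaussian coordinates and is independent of $F$. Integration by parts in the $l$'th variable and Bessel's inequality give $\sum_\alpha\alpha_l\|\ba_\alpha\|^2\le\E_Y\|\partial_lF(Y)\|^2$. Hence,
\[
\E\left\|\Phi^i_{\vec W}(\bx)-q_{\vec W}(\bx)\right\|^2=\E\sum_{|\alpha|>m}\|\ba_\alpha\|^2\le\frac1{m+1}\sum_{l=1}^{d_1}\E\|\partial_lF(Y)\|^2 .
\]
Applying \eqref{eq:xavier} and the Lipschitz condition at each layer, we get $\E\|F(\by)-F(\by')\|^2\le L^{2(i-1)}\|\by-\by'\|^2$ for fixed $\by,\by'$. A standard basis vector of $\reals^{d_1}$ has squared norm $1/d_1$. So Fatou's lemma, applied to difference quotients, gives $\E\|\partial_lF(Y)\|^2\le L^{2(i-1)}/d_1$. The error bound follows.

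For the coefficients, take $\bz$ as in Lemma~\ref{lem:coef}. By Parseval's identity, Cauchy--Schwarz and the independence of $F$ and $W^1$,
\[
\E\sum_\beta\|\bc_\beta\|^2=\E\|q_{\vec W}(\bz)\|^2\le\left(\E\sum_\alpha\|\ba_\alpha\|^2\right)\sum_{|\alpha|\le m}\E|h_\alpha(W^1\bz)|^2 .
\]
The first factor is $\E\|\Phi^i_{\vec W}(\bx)\|^2$, which is at most some $C(i,\sigma)$ by \eqref{eq:xavier} and Lemma~\ref{lem:moments}. For the second, fix $\bz$ and let $U$ be a coordinate of $W^1\bz$. The real and imaginary parts of $U+\sqrt{-1}X$ are centered Gaussians whose variances sum to $2$. The classical formula $h_k(u)=\E(u+\sqrt{-1}X)^k/\sqrt{k!}$, with the inequalities of Jensen and Minkowski, gives
\[
\E|h_k(U)|^2\le\frac{\E|U+\sqrt{-1}X|^{2k}}{k!}\le\frac{2^k\,\E X^{2k}}{k!}\le4^k .
\]
The coordinates of $W^1\bz$ are independent, so each of the at most $(d_1+1)^m\le\bar d^{\,m}$ summands is at most $4^m$.
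\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:learn}]
We use the standard guarantee for SGD on convex $G$-Lipschitz losses in a Euclidean space \cite[Chapter~14]{shalev2014understanding}. After $T$ steps of size $\eta$ from the origin, the expected loss of the average iterate exceeds that of any point of norm $B$ by at most $\frac{B^2}{2\eta T}+\frac{\eta G^2}{2}$.

Let $m=\lceil4L^{2(i-1)}/\epsilon^2\rceil$. Run SGD over the polynomials $h(\bx)=\sum_{|\beta|\le m}\bc_\beta\bx^\beta$, with squared norm $\sum_\beta\|\bc_\beta\|^2$. The loss $\|\by-h(\bx)\|$ on an example $(\bx,\by)$ is convex in $h$. It is $G$-Lipschitz for $G^2=\bar d^{\,m}$, because $\sum_{|\beta|\le m}\bx^{2\beta}\le(1+d)^m$ on the sphere. Comparing with $q_{\vec W}$ and averaging over $\vec W$, we bound the expected loss by
\[
\frac\epsilon2+\frac{C(4\bar d)^m}{2\eta T}+\frac{\eta G^2}{2}~.
\]
This is at most $\epsilon$ for $\eta=\epsilon/(2G^2)$ and $T=\lceil4C(4\bar d)^mG^2/\epsilon^2\rceil$. Both $T$ and the cost of a step are $(\bar d)^{O(\epsilon^{-2})}$.
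\end{proof}

\section{Conclusion and future work}

The approximation theorem of \cite{daniely2023most} rests on two facts. A random layer expands root-mean-square distances by a factor of at most $L$, and the neurons of a wide network receive nearly standard Gaussian inputs. The first fact, together with the exactly Gaussian first layer, already gives a PTAS. The second is what lets the error follow $\epsilon_\sigma(n)$, which for smooth activations can be exponentially small in $n$. Our proof, like the original one, gives no explicit value for $D$, and it would be interesting to find the smallest width at which this faster rate holds.

\begin{thebibliography}{99}

\bibitem[Chandrasekaran et~al.(2024)]{chandrasekaran2024smoothed}
Gautam Chandrasekaran, Adam Klivans, Vasilis Kontonis, Raghu Meka, and Konstantinos Stavropoulos.
\newblock Smoothed analysis for learning concepts with low intrinsic dimension.
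\newblock In \emph{COLT}, 2024.

\bibitem[Daniely(2017)]{daniely2017sgd}
Amit Daniely.
\newblock SGD learns the conjugate kernel class of the network.
\newblock In \emph{NIPS}, 2017.

\bibitem[Daniely et~al.(2016)]{daniely2016toward}
Amit Daniely, Roy Frostig, and Yoram Singer.
\newblock Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity.
\newblock In \emph{NIPS}, 2016.

\bibitem[Daniely et~al.(2023)]{daniely2023most}
Amit Daniely, Nathan Srebro, and Gal Vardi.
\newblock Most neural networks are almost learnable.
\newblock In \emph{NeurIPS}, 2023. arXiv:2305.16508.

\bibitem[Di~Lillo et~al.(2024)]{dilillo2024spectral}
Simmaco Di~Lillo, Domenico Marinucci, Michele Salvi, and Stefano Vigogna.
\newblock Spectral complexity of deep neural networks.
\newblock arXiv:2405.09541, 2024.

\bibitem[Goel et~al.(2017)]{goel2017reliably}
Surbhi Goel, Varun Kanade, Adam Klivans, and Justin Thaler.
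\newblock Reliably learning the ReLU in polynomial time.
\newblock In \emph{COLT}, 2017. Numbering as in arXiv:1611.10258.

\bibitem[Hanin(2021)]{hanin2021random}
Boris Hanin.
\newblock Random neural networks in the infinite width limit as Gaussian processes.
\newblock arXiv:2107.01562, 2021.

\bibitem[Klivans et~al.(2008)]{klivans2008learning}
Adam Klivans, Ryan O'Donnell, and Rocco Servedio.
\newblock Learning geometric concepts via Gaussian surface area.
\newblock In \emph{FOCS}, 2008.

\bibitem[Liang and Tran-Bach(2020)]{liang2020mehler}
Tengyuan Liang and Hai Tran-Bach.
\newblock Mehler's formula, branching process, and compositional kernels of deep neural networks.
\newblock arXiv:2004.04767, 2020.

\bibitem[O'Donnell(2014)]{odonnell2014analysis}
Ryan O'Donnell.
\newblock \emph{Analysis of Boolean Functions}.
\newblock Cambridge University Press, 2014.

\bibitem[Ren et~al.(2026)]{ren2026separation}
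Yunwei Ren, Zihao Wang, and Jason~D. Lee.
\newblock Algorithmic separation between constant-depth and logarithmic-depth neural networks.
\newblock arXiv:2607.25200, 2026.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{shalev2014understanding}
Shai Shalev-Shwartz and Shai Ben-David.
\newblock \emph{Understanding Machine Learning: From Theory to Algorithms}.
\newblock Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
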